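\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Dead}{\mathcal{L}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Lw}{\mathrm{L}}
\newcommand{\Rw}{\mathrm{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cg}[2]{\{#1\mid #2\}}
\newcommand{\zs}[1]{\widetilde{#1}}
\newcommand{\ext}{\sqsubset}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\renewcommand{\emptyset}{\varnothing}

\begin{document}

\begin{center}
{\bf A SHORT PROOF THAT THERE ARE INFINITELY MANY\\ ABSOLUTE MIS\`ERE UNIVERSES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
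Larsson, Nowakowski and Santos proved that, up to distinguishability of short games, normal-play has two absolute universes, while mis\`ere-play has infinitely many between the dicots and the dead-ending games, and infinitely many between the dead-ending games and the full space. We give a short proof of this theorem. Both mis\`ere statements follow from one lemma, which reduces the problem to games where Left has no move, together with two explicit test games each. The mis\`ere argument uses only the definitions.
\end{abstract}

\section{Introduction}

Mis\`ere games are usually compared within a restricted universe, such as the dicots $\D$ or the dead-ending games $\E$ \cite{MR}, because very few games are equal in the full space $\Omega$. Absolute combinatorial game theory \cite{LarAbs} supplies a single comparison theorem for all {\em parental} universes, and one would like to know how many of these there are.

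Larsson, Nowakowski and Santos \cite{LNS} found two in normal-play. In mis\`ere-play they found an infinite chain between $\D$ and $\E$, and another between $\E$ and $\Omega$. They count an extension only if it contains a game that can be distinguished, within the extension, from {\em every} game of the smaller universe. This requirement is the difficult part; producing different sets of forms is easy.

The proofs in \cite{LNS} (we refer throughout to the preprint of March 2023) use different methods for the two chains. The lower chain uses adjoints. The upper chain uses a lemma on sums of the games $\cg{\emptyset}{\bs n}$, and the fact that a mis\`ere inequality implies the normal-play inequality, which comes from the comparison theorem.

Siegel \cite{Siegel} later constructed uncountably many universes between $\D$ and $\E$. He showed that they have different order relations, using the comparison theorem, adjoints and upward closures. Order relations cannot separate the members of the upper chain: Davies and Yadav \cite{DY} proved that every absolute universe containing $\cg{\emptyset}{\bs 2}$ has the order of full mis\`ere. They also gave uncountably many universes with that order, distinct as sets of forms.

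Here we treat both chains of \cite{LNS} by one method, with no adjoints, no comparison theorem and no appeal to normal-play. Lemma~\ref{lem:red} shows that a game without Left options need only be tested against other such games. In our universes these are sums of generators. One test deals with a single generator, and one with a sum of several.

Several ingredients are borrowed. The generators, the games $T_j$ (up to conjugation), the ideas of following a winning line to its end and of giving the opponent a large stock of moves, and the substance of the normal-play argument all come from \cite{LNS}. The game $X$ in Lemma~\ref{lem:red} has the shape of Siegel's Left-modified adjoint \cite{Siegel}. The description of a universe by its ends is due to Siegel \cite{Siegel} and Davies \cite{Davies}. Our contribution is the general reduction with its direct proof, and the tests that make it apply above $\E$.

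Section~\ref{sec:term} fixes terminology and Section~\ref{sec:build} builds universes. Section~\ref{sec:classic} states the main theorem and proves it, for normal-play in Section~\ref{sec:normal} and for mis\`ere-play in Section~\ref{sec:misere}. In Section~\ref{sec:unc}, which the main theorem does not need, one more test gives uncountable families on both sides of $\E$.

\section{Some terminology}\label{sec:term}

A {\em game form} $G=\cg{G^{\mathcal L}}{G^{\mathcal R}}$ is a pair of finite sets of previously constructed forms, and $\Omega$ is the set of all forms. We put $\bs 0=\cg{\emptyset}{\emptyset}$, $*=\cg{\bs 0}{\bs 0}$ and $\bs n=\cg{\bs{n-1}}{\emptyset}$ for $n\ge1$. The {\em conjugate} $-G$ is $G$ with the players interchanged; in mis\`ere-play it need not be an inverse. The {\em followers} of $G$ are $G$ and the followers of its options. The {\em birthday} of $G$ is the height of its game tree.

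A form is {\em Left-atomic} if it has no Left option, {\em Right-atomic} if it has no Right option, and {\em atomic} in either case. A disjunctive sum is Left-atomic exactly when all its summands are. A {\em dead Left-end} is a form all of whose followers are Left-atomic, and $\Dead$ denotes the set of these forms.

A player who has no move on their turn loses in normal-play and wins in mis\`ere-play. We write $o_L(G)\in\{\Lw,\Rw\}$ for the winner of $G$ when Left starts, $o_R(G)$ for the winner when Right starts, and $o(G)$ for the pair.

\begin{definition}[Absolute Universe]
A {\em universe} is a set $\U\subseteq\Omega$ that contains $\bs 0$ and is closed under options, sums and conjugates. It is {\em absolute}, or {\em parental}, if $\cg{\mathcal G}{\mathcal H}\in\U$ for all finite non-empty $\mathcal G,\mathcal H\subseteq\U$.
\end{definition}

\begin{definition}[Proper Extension, \cite{LNS}]
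Fix a winning convention. Two forms $G$ and $H$ are {\em distinguishable modulo} $\U$ if $o(G+X)\ne o(H+X)$ for some $X\in\U$. Given universes $\U\subseteq\U'$, we call $\U'$ a {\em proper extension} of $\U$, written $\U\ext\U'$, if some $G\in\U'$ is distinguishable modulo $\U'$ from every $H\in\U$. Otherwise we write $\U\simeq\U'$.
\end{definition}

\begin{observation}\label{obs:mono}
The relation $\U\ext\U'$ remains true, with the same $G$, if $\U$ is made smaller or $\U'$ is made larger.
\end{observation}

\section{Universes with prescribed atomic forms}\label{sec:build}

\begin{definition}[Prescribed Atomic Forms]
For a set $\A$ of Left-atomic forms, let $\U(\A)$ consist of all $G$ such that every Left-atomic follower of $G$ or of $-G$ is a sum of members of $\A$. Repetitions are allowed, and the empty sum is $\bs 0$.
\end{definition}

The dicots are $\D=\U(\emptyset)$, and the dead-ending forms are $\E=\U(\Dead)$.

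\begin{lemma}\label{lem:univ}
For every set $\A$ of Left-atomic forms, $\U(\A)$ is an absolute universe.
\end{lemma}

\begin{proof}
By definition, it contains $\bs 0$ and is closed under options and conjugates. It is closed under sums, because a Left-atomic follower of $G+H$ is the sum of a Left-atomic follower of $G$ and one of $H$. It is parental, because a form with options for both players has no atomic followers other than those of its options.
\end{proof}

\section{Counting in the classic conventions}\label{sec:classic}

\begin{theorem}[Main Theorem, \cite{LNS}]\label{thm:main}\leavevmode
\begin{enumerate}
\item In normal-play, $\D\ext\Omega$, and every absolute universe $\U$ satisfies $\D\simeq\U$ or $\U\simeq\Omega$.
\item In mis\`ere-play, there are absolute universes $\D\ext\D_1\ext\D_2\ext\cdots$ with $\D_n\ext\E$ for all $n$.
\item In mis\`ere-play, there are absolute universes $\E\ext\E_2\ext\E_3\ext\cdots$ with $\E_n\ext\Omega$ for all $n$.
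\end{enumerate}
\end{theorem}

\subsection{Normal-play}\label{sec:normal}

In this subsection, ``equal'' refers to normal-play values. We use three textbook facts \cite[Chapter~II]{Book}. Replacing options by equal games preserves the value. Every dicot is less than $\bs 1$. Finally, by the Simplicity Theorem, every atomic form equals an integer, and $\cg{\bs 0}{\bs k}$ equals $\bs 1$ for $k\ge2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $\U$ be absolute. Parentality and induction give $\D\subseteq\U$.

Suppose that every atomic form of $\U$ equals $\bs 0$. In a non-atomic form of $\U$ we may, by induction, replace each option by an equal dicot. So every form of $\U$ equals a dicot, and $\D\simeq\U$.

Otherwise, conjugating if necessary, we find $G\in\U$ equal to a positive integer. Then $\cg{\bs 0}{G+G}\in\U$ equals $\bs 1$. Hence every integer, and so every atomic form of $\Omega$, equals a form of $\U$. In a non-atomic form of $\Omega$ we may, by induction, replace each option by an equal form of $\U$, and the result is in $\U$ by parentality. So $\U\simeq\Omega$.

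Finally, $-H$ distinguishes $\bs 1$ from any dicot $H$, since $H<\bs 1$. Thus $\D\ext\Omega$.
\end{proof}

\begin{observation}
The second case requires a non-zero {\em atomic} form, and the hypothesis ``non-dicot form'' in \cite{LNS} should be read in this way. Indeed, all atomic forms of $\U(\{\cg{\emptyset}{*}\})$ equal $\bs 0$, although this universe contains the non-dicot $\cg{\bs 0}{\cg{\emptyset}{*}}$, which equals $*$.
\end{observation}

\subsection{Mis\`ere-play}\label{sec:misere}

All play is now mis\`ere. In particular, Right loses if he moves to a Left-atomic position.

\begin{definition}[Test]
Let $G$ and $K$ be Left-atomic. A form $Y$ is a {\em test for $G$ against $K$} if $o_R(G+Y)=\Rw$ and $o_R(K+Y)=\Lw$.
\end{definition}

\begin{lemma}[Reduction to Atomic Forms]\label{lem:red}
Let $\U$ and $\U'$ be absolute universes, and let $G\in\U'$ be Left-atomic. Suppose that, for each Left-atomic $K\in\U$, there is a test $Y_K\in\U'$ for $G$ against $K$. Then $G$ is distinguishable modulo $\U'$ from every $H\in\U$.
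\end{lemma}

\begin{proof}
Let $K_1,\ldots,K_r$ be the Left-atomic followers of $H$; one of them is $\bs 0$. By parentality,
\[X=\cg{Y_{K_1},\ldots,Y_{K_r}}{*}\in\U'.\]
We have $o_L(G)=\Lw$, and $o_L(G+X)=\Rw$ because Left must move to some $G+Y_{K_i}$. So either $\bs 0$ or $X$ distinguishes $G$ from $H$, once we show that every follower $J$ of $H$ satisfies
\[o_L(J)=\Lw\ \Longrightarrow\ o_L(J+X)=\Lw.\]

If $J$ is Left-atomic, then Left wins by moving to $J+Y_J$. Otherwise she has an option with $o_R(J^L)=\Lw$, and she moves to $J^L+X$, where Right has a move. If he plays to $J^L+*$, she wins by replying to $J^L$. If he plays to some $J^{LR}+X$, then $o_L(J^{LR})=\Lw$, and she wins by induction.
\end{proof}

\subsubsection{A chain between $\D$ and $\E$}

Following Davies \cite{Davies}, who showed that these numbers are invariants of dead Left-ends, we call $j$ a {\em terminal length} of $K\in\Dead$ if some sequence of exactly $j$ Right moves takes $K$ to $\bs 0$. Define dicots by $T_0=\bs 0$ and $T_j=\cg{T_{j-1}}{\bs 0}$ for $j\ge1$.

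\begin{lemma}\label{lem:timer}
Let $K\in\Dead$ and $j\ge0$. Then $o_R(K+T_j)=\Rw$ if and only if $j$ is a terminal length of $K$.
\end{lemma}

\begin{proof}
For $j=0$, both conditions say that $K$ is $\bs 0$. For $j>0$, Right's move in $T_j$ loses, and a move to $K^R+T_j$ forces Left to reply to $K^R+T_{j-1}$. Now apply induction.
\end{proof}

\begin{definition}
For $m\ge1$, let $C_m=\cg{\emptyset}{\bs 0,-\bs 1,\ldots,-(\bs{m-1})}$, and let $\D_m=\U(\{C_1,\ldots,C_m\})$. Put $\D_0=\D$.
\end{definition}

The $C_m$ are the controlled moves for Right of \cite{LNS}. They are dead Left-ends, so $\D_{m-1}\subseteq\D_m\subseteq\E$. Also $C_m\in\D_m$, because $-\bs j$ is the sum of $j$ copies of $C_1$.

\begin{theorem}\label{thm:DE}
In mis\`ere-play, $\D_{m-1}\ext\D_m$ for all $m\ge1$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:red} to $G=C_m$, whose terminal lengths include $1$ and $m$. A Left-atomic $K\in\D_{m-1}$ is a sum of forms $C_j$ with $j<m$. If there is exactly one summand, then $m$ is not a terminal length of $K$. If there are none, or at least two, then $1$ is not. By Lemma~\ref{lem:timer}, either $T_m$ or $T_1$ is a test for $C_m$ against $K$.
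\end{proof}

\subsubsection{A chain between $\E$ and $\Omega$}

\begin{definition}
For $m\ge2$, let $\zs m=\cg{\emptyset}{\bs m}$, and let $\E_m=\U(\Dead\cup\{\zs 2,\ldots,\zs m\})$. Put $\E_1=\E$.
\end{definition}

The forms $\zs m$ and their conjugates are the {\em hooks} of \cite{LNS}. To {\em open} a hook is to make its only move. We have $\E_{m-1}\subseteq\E_m$, and $\zs m\in\E_m$ because $\bs m\in\E$.

\begin{theorem}\label{thm:EO}
In mis\`ere-play, $\E_{m-1}\ext\E_m$ for all $m\ge2$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:red} to $G=\zs m$. A Left-atomic $K\in\E_{m-1}$ falls under at least one of two cases.

\medskip\noindent
{\em Case 1: $K$ is a dead Left-end, or $K=\zs j$ with $j<m$.} Take $Y=-(\bs{m-1})\in\E$. Starting in $\zs m+Y$ or in $K+Y$, Right has a move, and he leaves a Left-atomic position unless he opens a hook. If he opens $\zs i$, then Left has exactly $i$ moves, he has exactly $m-1$, and it is her turn. So he wins if and only if $i\ge m$. Thus $Y$ is a test.

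\medskip\noindent
{\em Case 2: $K$ is a sum of at least two Left-atomic forms other than $\bs 0$.} Let $k$ be the birthday of $K$, and let $Z$ be the sum of $k$ copies of the hook $-\zs 2=\cg{-\bs 2}{\emptyset}$. Take
\[Y=\cg{Z}{\bs 0}\in\E_m.\]

Right wins $\zs m+Y$ by opening $\zs m$. If Left replies to $\bs m+Z$, he has no move. If she replies to $(\bs{m-1})+Y$, he moves to $\bs{m-1}$. She must then move again, since $m\ge2$, and he has no move.

In $K+Y$, Right's move to $K$ loses, and Left answers a move to $K^R+Y$ with $K^R+Z$. Right must move again, because an untouched summand of $K$ has a Right option. Left now opens the $k$ hooks of $Z$ on consecutive turns, and afterwards plays arbitrarily. Each opening gives Right two moves, so he has a reply to each of her next $2k$ moves. But she can make at most $k$ moves in $Z$ and at most $k-1$ in $K^R$. Hence she runs out first, and wins. Thus $Y$ is a test.
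\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2) and (3)]
The universes $\D_n$ and $\E_n$ are absolute by Lemma~\ref{lem:univ}, and Theorems~\ref{thm:DE} and~\ref{thm:EO} give the chains. Since $\D_n\ext\D_{n+1}\subseteq\E$ and $\E_n\ext\E_{n+1}\subseteq\Omega$, Observation~\ref{obs:mono} gives $\D_n\ext\E$ and $\E_n\ext\Omega$.
\end{proof}

\subsubsection{Uncountable families on both sides of $\E$}\label{sec:unc}

The same method allows the generators to be chosen independently. Below $\E$ we use Siegel's generators $A_j=\cg{\emptyset}{\bs 0,-(\bs{j-1})}$ \cite{Siegel}; above $\E$, compare \cite{DY}. For $S\subseteq\{3,4,\ldots\}$, put
\[\D_S=\U(\{-\bs 1\}\cup\{A_j:j\in S\}),\qquad
\E_S=\U(\Dead\cup\{\zs 2\}\cup\{\zs j:j\in S\}).\]
Then $\D\ext\D_S\subseteq\E\ext\E_S$, by Observation~\ref{obs:mono}.

\begin{theorem}
Consider mis\`ere-play. Let $S,S'\subseteq\{3,4,\ldots\}$ and $m\in S'\setminus S$. Then $A_m\in\D_{S'}$ is distinguishable modulo $\D_{S'}$ from every form of $\D_S$, and $\zs m\in\E_{S'}$ is distinguishable modulo $\E_{S'}$ from every form of $\E_S$.
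\end{theorem}

\begin{proof}
The terminal lengths of $A_j$ are exactly $1$ and $j$. So no generator of $\D_S$ has terminal length $m$, and the tests $T_m$ and $T_1$ work as in Theorem~\ref{thm:DE}.

For $\zs m$, the tests of Theorem~\ref{thm:EO} lie in $\E_2\subseteq\E_{S'}$, and they cover every Left-atomic $K\in\E_S$ except $K=\zs j$ with $j>m$. In that case take the dicot $Y=\cg{-T_{j+1}}{\bs 0}$. Starting in $\zs i+Y$, with $i\ge2$, Right loses unless he opens the hook. If Left then moves in $\bs i$, he wins by moving to $\bs{i-1}$. Otherwise she moves to $\bs i-T_{j+1}$, and he must reply to $\bs i-T_j$. By Lemma~\ref{lem:timer} with the players interchanged, she now wins if and only if $i=j$. So $Y$ is a test for $\zs m$ against $\zs j$, and Lemma~\ref{lem:red} applies.
\end{proof}

\end{document}
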